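# Sharp Sample-Size Thresholds for Inheriting the Strong Morse Property in Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive sampling solves an equality-constrained problem defined by averages of $N$ terms by first solving subsampled versions of it. Its analysis requires the subsampled problems to inherit the strong Morse property of the full problem. Under pointwise variance bounds, this has been proved only for samples containing a fixed fraction of the terms. In this paper, the necessary and sufficient sample size is determined for any fixed number $n$ of variables. If variances are bounded for derivatives up to order two, then a fixed fraction is unavoidable, however the sample is chosen. If they are bounded up to order $2+s$ with $s\ge1$, then the threshold for a random sample has order $1$, $\log N$, or $N^{(n-2s)/(2n-2s)}$, according to whether $n$ is less than, equal to, or greater than $2s$. Exact exponents, which depend on the number of constraints, are also found for the absence of remote spurious stationary points and for a one-to-one correspondence of stationary points. As an application, it is shown that with the additional smoothness progressive sampling can start from $o(\sqrt N)$ terms.

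## 1 Introduction

This work asks how much data a subsampled optimization problem needs in order to resemble the problem from which it was drawn. The question is central to methods that do their global search on a small sample and use larger samples only for local refinement. Such methods are reliable when the stationary points of the full problem are nondegenerate and survive subsampling. Nondegeneracy for constrained problems is expressed by the notion of a Morse program [4], and its quantitative form is called the strong Morse property.

Our focus is the progressive sampling method of Curtis, Guo, and Robinson [2, 3], which extends an unconstrained method [8] to problems whose objective and constraints are both averages of $N$ terms. In [3], the subproblems are solved by applying the Gradient-Eigenstep algorithm [5] to Fletcher's augmented Lagrangian. The analysis assumes that the terms and their first two derivatives have bounded variance at each point. It then shows that a subsampled problem is strongly Morse once the sample contains a fixed fraction of all terms; see [2, Lemma 3.6] and [3, Lemma 3.2]. Thus, the first and most expensive solve already uses $\Theta(N)$ terms. It is suggested in [2, Remark 3.3] that stronger distributional assumptions would permit smaller samples, although they would be hard to verify.

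The closest result of that kind is due to Mei, Bai, and Montanari [7]. For unconstrained problems in $n$ variables, they show that about $n\log n$ samples preserve all stationary points. They assume sub-Gaussian gradients, sub-exponential Hessians, and a bound on the mean Lipschitz constant of the Hessians. Classical uniform laws of large numbers similarly assume an integrable envelope [11]. Pointwise variance bounds give neither light tails nor an envelope independent of $N$. To our knowledge, the sample size needed under such bounds alone has not been studied.

We determine this sample size in every fixed dimension. Suppose that variances are bounded for derivatives up to order $k$. Our contributions are as follows.

- For $k=2$, the linear sample size in [2, 3] is necessary. There is one instance in which *every* sample of at most $\epsilon_0N$ terms has a continuum of stationary points.
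- For $k=2+s\ge3$, the threshold at which a random sample inherits the strong Morse property has order
$$
P_s(N):=\begin{cases}1&\text{if } n<2s,\\ \log N&\text{if } n=2s,\\ N^{(n-2s)/(2n-2s)}&\text{if } n>2s.\end{cases}\tag{1.1}
$$
One additional derivative therefore lowers the threshold from $N$ to below $\sqrt N$.
- We find the exact exponents for two further properties: that no stationary point appears far from the true ones, and that stationary points correspond one-to-one. The first exponent is below $1/2$ even for $k=2$.
- For $n>2s>0$, the best possible choice of sample needs $N^{1/2-s/n+o(1)}$ terms. This is polynomially fewer than a random sample needs.

The lower bounds hold for every full problem satisfying our assumptions; only its splitting into terms is adversarial. The case $n<2s$ of (1.1) is a standard consequence of Sobolev embedding. For $n=2s$, we borrow the logarithmic inequality of Brezis and Gallouët [1] and the logarithmic bumps of Moser [9].

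### 1.1 Notation

We write $[N]:=\{1,\dots,N\}$, and $\mathbb B(x,t)$ for a closed Euclidean ball. The array of partial derivatives of order $j$ of a function $g$ is $D^jg$, and $\|\cdot\|$ is the Euclidean norm of a vector or array. A dyadic number is one of $1,\frac12,\frac14,\dots$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the full problem, including its dimensions, and on the fixed parameters $k$, $\gamma$, and $r$ introduced below. They never depend on $N$, on the sample size, or on the individual terms.

### 1.2 Organization

Sufficient sample sizes are established in §2 and matching lower bounds in §3, which ends with our main theorem. Consequences for progressive sampling are given in §4, and concluding remarks in §5.

## 2 Sufficient Sample Sizes

Consider the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{2.1}
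$$
where $c:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. Let $d:=n-m$ and $h:=(f,c)$.

**Assumption 2.1.** The function $h$ is $C^k$ for an integer $k\ge2$, and (2.1) is feasible. For some $R>0$, the set $\mathcal C_R:=\{x:\|c(x)\|\le R\}$ is compact and $\nabla c(x)\in\mathbb R^{n\times m}$ has full column rank on it.

Let $L(x,\hat y):=f(x)+c(x)^T\hat y$, and let $y(x):=-\nabla c(x)^\dagger\nabla f(x)$ be the least-squares multiplier. The *reduced Hessian* at $x$ is the quadratic form $\nabla^2_{xx}L(x,y(x))$ restricted to $\operatorname{Null}(\nabla c(x)^T)$. A point $x$ is *stationary* if $\nabla L(x,\hat y)=0$ for some $\hat y$.

**Assumption 2.2.** Problem (2.1) is $(\alpha,\beta)$-strongly Morse on $\mathcal C_R$ for some $\alpha,\beta>0$. That is, if $x\in\mathcal C_R$ and $\|\nabla L(x,y(x))\|\le\alpha$, then the reduced Hessian at $x$ has no eigenvalue in $(-\beta,\beta)$.

The condition in [2, 3] bounds the absolute value of the quadratic form from below, which forces it to be definite. Assumption 2.2 is weaker, since it allows saddle points as in [7].

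Both assumptions are in force throughout the paper. They imply that the set $X^*$ of stationary points is nonempty and finite. Fix $r>0$ small enough that the balls $\mathbb B(x^*,2r)$, $x^*\in X^*$, are disjoint, lie in $\mathcal C_R$, and do not cover the feasible set. We also take $r$ small enough for the proof of Lemma 2.1(b). Finally, fix $\gamma>0$.

**Definition 2.1.** An *admissible decomposition* is a family of $C^k$ functions $h_i=(f_i,c_i)$, $i\in[N]$, whose average is $h$ and which satisfy
$$
\frac1N\sum_{i\in[N]}\|D^j(h_i-h)(x)\|^2\le\gamma\quad\text{for all } x\in\mathbb R^n \text{ and } 0\le j\le k.\tag{2.2}
$$

For $k=2$, this agrees on $\mathcal C_R$ with [2, Assumption 3.3], up to constants. For nonempty $\mathcal S\subseteq[N]$, the *sampled problem* is (2.1) with $h$ replaced by $h_{\mathcal S}:=|\mathcal S|^{-1}\sum_{i\in\mathcal S}h_i$. We mark its associated quantities with the subscript $\mathcal S$.

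**Definition 2.2.** We consider three properties of a sample $\mathcal S$.

- **(P1)** Every stationary point of the sampled problem in $\mathcal C_R$ is within distance $r$ of $X^*$.
- **(P2)** Property (P1) holds, and each ball $\mathbb B(x^*,r)$ contains exactly one such point. At that point, $\nabla c_{\mathcal S}$ has full column rank and the sampled reduced Hessian has the same inertia as the reduced Hessian at $x^*$.
- **(P3)** On $\mathcal C_R$, the matrix $\nabla c_{\mathcal S}$ has full column rank and the sampled problem is $(\alpha/2,\beta/2)$-strongly Morse.

The *threshold* $\pi_i(N)$ is the least $p_0\in[N]$ with the following property: for every $p\in\{p_0,\dots,N\}$ and every admissible decomposition, a uniformly random $p$-element subset of $[N]$ satisfies (P$i$) with probability at least $9/10$.

From now on, let
$$
e:=h_{\mathcal S}-h,\qquad p:=|\mathcal S|,\qquad K:=N/p,\qquad u:=p/\sqrt N.
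$$
Our first lemma collects deterministic perturbation facts.

**Lemma 2.1.** *There exist $\delta,\bar\delta>0$, independent of $N$ and of the decomposition, such that the following hold.*

*(a) Every stationary point $x\in\mathcal C_R$ of the sampled problem satisfies $\|c(x)\|\le\|e(x)\|$ and $\operatorname{dist}(x,X^*)\le C(\|e(x)\|+\|De(x)\|)$.*

*(b) Let $x^*\in X^*$ and $0<\varrho\le r$. Suppose that $\|e\|+\|De\|\le\delta\varrho$ and $\|D^2e\|\le\delta$ on $\mathbb B(x^*,\varrho)$. Then this ball contains exactly one stationary point of the sampled problem, and that point has the rank and inertia required in (P2).*

*(c) If $\|D^je\|\le\bar\delta$ on $\mathcal C_R$ for $j=0,1,2$, then (P1), (P2), and (P3) hold.*

*Proof.* For $x^*\in X^*$, let $v^*:=(x^*,y(x^*))$. By our assumptions, $J:=\nabla^2L(v^*)$ is nonsingular. Hence
$$
\operatorname{dist}(x,X^*)\le C\|\nabla L(x,y(x))\|\quad\text{on }\mathcal C_R,\tag{2.3}
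$$
by the inverse function theorem near $X^*$ and by compactness elsewhere.

The pseudoinverse and the null-space projector are locally Lipschitz functions of a full-rank matrix. So there is $\delta_0>0$ such that, if $x\in\mathcal C_R$ and $\|De(x)\|\le\delta_0$, then $\nabla c_{\mathcal S}(x)$ has full column rank and
$$
\|y_{\mathcal S}(x)-y(x)\|+\|\nabla L_{\mathcal S}(x,y_{\mathcal S}(x))-\nabla L(x,y(x))\|\le C(\|e(x)\|+\|De(x)\|).\tag{2.4}
$$
At such a point, the ordered eigenvalues of the two reduced Hessians differ by at most $C(\|De(x)\|+\|D^2e(x)\|)$.

The first bound in (a) follows from $c_{\mathcal S}(x)=0$. The second follows from (2.3) and (2.4) if $\|De(x)\|\le\delta_0$, and from boundedness of $\mathcal C_R$ otherwise.

For (b), by (2.4) and Lipschitz continuity of $y$, any sampled stationary point in the ball lies, together with its multiplier, in the convex set $W:=\mathbb B(x^*,\varrho)\times\mathbb B(y(x^*),C\varrho)$, where we take $C\ge1$. For small $r$ and $\delta$, the map $v\mapsto v-J^{-1}\nabla L_{\mathcal S}(v)$ is $\frac12$-Lipschitz on $W$, which gives uniqueness. Since $\|\nabla L_{\mathcal S}(v^*)\|\le C\delta\varrho$, for small $\delta$ this map sends $\mathbb B(v^*,\varrho)$ into itself, which gives existence. The inertia is preserved by the eigenvalue bound above and continuity.

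For (c) with small $\bar\delta$, property (P1) follows from (a), and (P2) follows from (b) with $\varrho=r$. Property (P3) follows from (2.4), the eigenvalue bound, and Assumption 2.2. ∎

For the rest of this section, $\mathcal S$ is uniformly random of size $p$. Let $G(x):=\sum_{j=0}^k\|D^je(x)\|$, and let $Y(x,t)$ be the average of $G$ over $\mathbb B(x,t)$.

**Lemma 2.2.** *(a) If $s\ge1$ and $0\le j\le k-s$, then*
$$
\|D^je(x)\|\le CY(x,1)+C\int_0^1t^{s-1}Y(x,t)\,dt.\tag{2.5}
$$
*This holds with any $C^k$ function in place of $e$.*

*(b) For $q\in\{2,2n\}$, both $(\mathbb E\,G(x)^q)^{1/q}$ and $(\mathbb E\,Y(x,t)^q)^{1/q}$ are at most $Cu^{-1}K^{-1/q}$. For $q=2$, this bound equals $Cp^{-1/2}$.*

*Proof.* For (a), let $g:=D^je$. Taylor's formula at $z\in\mathbb B(x,1)$ gives
$$
\|g(x)\|\le C\sum_{l<s}\|D^lg(z)\|+C\int_0^1t^{s-1}\|D^sg(x+t(z-x))\|\,dt.
$$
Averaging over $z$ yields (2.5).

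For (b), fix one entry of $D^j(h_i-h)(x)$ and call it $\xi_i$. By (2.2), these numbers have mean zero, mean square at most $\gamma$, and magnitude at most $\sqrt{\gamma N}$. By [6, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement. Rosenthal's inequality [10] states that, for independent centered variables,
$$
\mathbb E\Big|\sum X_i\Big|^q\le C\Big(\sum\mathbb EX_i^2\Big)^{q/2}+C\sum\mathbb E|X_i|^q .
$$
Together, these give
$$
\mathbb E\Big|\frac1p\sum_{i\in\mathcal S}\xi_i\Big|^q\le Cp^{-q}\big(p^{q/2}+pN^{q/2-1}\big)\le Cu^{-q}K^{-1}.
$$
Summing over entries proves the bound for $G$, and Jensen's inequality proves it for $Y$. ∎

We now bound the sampling error uniformly on $\mathcal C_R$. Define
$$
\Delta_s(p):=p^{-1/2}\times\begin{cases}1&\text{if } n<2s,\\ (1+\log K)^{1/2}&\text{if } n=2s,\\ K^{1/2-s/n}&\text{if } n>2s.\end{cases}
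$$

**Lemma 2.3.** *For $1\le s\le k$, one has $\mathbb E\sup_{x\in\mathcal C_R}\sum_{j\le k-s}\|D^je(x)\|\le C\Delta_s(p)$.*

*Proof.* Let $\|G\|_q$ be the $L^q$ norm on $\mathcal C_R+\mathbb B(0,1)$. Hölder's inequality gives $Y(x,t)\le Ct^{-n/q}\|G\|_q$ for $x\in\mathcal C_R$ and $t\le1$. Lemma 2.2(b) gives $\mathbb E\|G\|_q\le Cu^{-1}K^{-1/q}$. In particular, the first term in (2.5) contributes at most $Cp^{-1/2}$.

Split the integral in (2.5) at $\tau:=K^{-1/n}$. The part over $(0,\tau)$ is at most $C\tau^{s-1/2}\|G\|_{2n}$. Its expectation is at most $Cp^{-1/2}K^{1/2-s/n}\le C\Delta_s(p)$.

The part over $(\tau,1)$ is at most $C\|G\|_2\int_\tau^1t^{s-1-n/2}\,dt$, which gives the claim when $n\ne2s$. When $n=2s$, Fubini's theorem and the Cauchy–Schwarz inequality bound this part by
$$
C\int_{\mathbb B(x,1)}G(z)\max\{\tau,\|z-x\|\}^{-n/2}\,dz\le C\|G\|_2(1+\log K)^{1/2}.\qquad∎
$$

Properties (P1) and (P2) can hold even when the uniform error is large, because errors far from the feasible set or far from $X^*$ may be harmless. To exploit this, we localize. For $0<a\le b\le1$, let
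$$
\mathcal A_{a,b}:=\{x\in\mathcal C_R:\|c(x)\|\le Ra,\ \operatorname{dist}(x,X^*)\le b\operatorname{diam}\mathcal C_R\}
$$
and
$$
V_{a,b}(t):=\max\{1,b/t\}^d\max\{1,a/t\}^m .
$$
When $K>1$, there is a unique $\tau_{a,b}\in(0,b)$ with $V_{a,b}(\tau_{a,b})=K$.

**Lemma 2.4.** *If $p<\sqrt N$, $p^{-1/2}\le a\le b\le1$, and $0\le j<k$, then*
$$
\mathbb E\sup_{x\in\mathcal A_{a,b}}\|D^je(x)\|\le C(\log N)\max\{p^{-1/2},\tau_{a,b}^{k-j}/u\}.
$$

*Proof.* Abbreviate $V:=V_{a,b}$, $\tau:=\tau_{a,b}$, and $s:=k-j$. Cover $\mathcal C_R$ by finitely many bi-Lipschitz charts whose last $m$ coordinates are $c(x)$. In each chart, $\mathcal A_{a,b}$ lies in at most $|X^*|$ boxes with $d$ sides of length $O(b)$ and $m$ sides of length $O(a)$. Hence, for $t\le1$, it is covered by at most $CV(t)$ balls $\mathbb B(x_i,t)$.

For $x\in\mathbb B(x_i,t)$, one has $Y(x,t)\le2^nY(x_i,2t)$. Bounding a maximum by an $\ell_q$ norm and using Lemma 2.2(b), we obtain
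$$
\mathbb E\sup_{x\in\mathcal A_{a,b}}Y(x,t)\le Cu^{-1}(V(t)/K)^{1/q}\quad\text{for } q\in\{2,2n\}.
$$

For $t<\tau$, take $q=2n$ and use $V(t)\le K(\tau/t)^n$. This range contributes at most $C\tau^s/u$ to (2.5).

For $t\in[\tau,1]$, take $q=2$. The logarithm of $t^su^{-1}(V(t)/K)^{1/2}$ is convex in $\log t$. This quantity is therefore at most the larger of its endpoint values, which are $\tau^s/u$ and $p^{-1/2}$. Finally, $\tau\ge b/K\ge1/N$, so $\int_\tau^1dt/t\le\log N$. ∎

Our exponents are values of one function. For $s\ge1$ and $\nu,\mu\ge0$, let
$$
\vartheta(s,\nu,\mu):=\frac{\nu-2s}{2\nu+\mu s-2s}\ \text{ if }\nu>2s,\qquad \vartheta(s,\nu,\mu):=0\ \text{ otherwise.}
$$
Note that $\vartheta<1/2$. For $p\le\sqrt N$, direct substitution shows that
$$
Q(s,\nu,\mu):=\frac{u^{-\nu/s}p^{-\mu/2}}{K}\quad\begin{cases}=\big(N^{\vartheta(s,\nu,\mu)}/p\big)^{\nu/s+\mu/2-1}&\text{if }\nu>2s,\\ \le1/p&\text{if }\nu\le2s.\end{cases}\tag{2.6}
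$$
In the first case, the outer exponent exceeds one. Define
$$
\theta_1:=\max\{\vartheta(k,n,0),\ \vartheta(k-1,d,0),\ \vartheta(k-1,n,m)\},
$$
and, for $k\ge3$,
$$
\theta_2:=\max\{\theta_1,\ \vartheta(k-2,n,n)\}.
$$

**Theorem 2.1.** *Fix $\eta>0$. Uniformly over admissible decompositions, the following hold.*

*(a) If $p\ge N^{\theta_1+\eta}$, then (P1) holds with probability tending to one as $N\to\infty$.*

*(b) If $k\ge3$ and $p\ge N^{\theta_2+\eta}$, then the same is true of (P2).*

*(c) If $k\ge3$, then (P1)–(P3) hold with probability at least $1-C\Delta_{k-2}(p)$. In particular, $\pi_3(N)\le CP_{k-2}(N)$.*

*Proof.* Part (c) follows from Lemma 2.1(c), Lemma 2.3, and Markov's inequality. For the last assertion, note that $\Delta_s(p)=(P_s(N)/p)^{1-s/n}$ when $n>2s$.

If $p\ge\sqrt N$, then $\Delta_1(p)\to0$, and (a) and (b) follow from Lemma 2.1 and Lemma 2.3 with $s=1$. Assume from now on that $p<\sqrt N$, so $u<1$. Let $\Lambda:=(\log N)^4$. There are $O(\log^2N)$ dyadic pairs $a\le b$ in $[p^{-1/2},1]$. By Lemma 2.4 and Markov's inequality, with probability $1-O(1/\log N)$,
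$$
\sup_{\mathcal A_{a,b}}\|D^je\|\le\Lambda\max\{p^{-1/2},\tau_{a,b}^{k-j}/u\}\quad\text{for all such pairs and all } j<k.\tag{2.7}
$$
We work on this event.

Let $x\in\mathcal C_R$ be a sampled stationary point. Let $a$ be the least dyadic number that is at least $\max\{p^{-1/2},\|c(x)\|/R\}$. Let $b$ be the least dyadic number that is at least $\max\{a,\operatorname{dist}(x,X^*)/\operatorname{diam}\mathcal C_R\}$. Then $x\in\mathcal A_{a,b}$. With $\tau:=\tau_{a,b}$, Lemma 2.1(a) and (2.7) give
$$
a\le C\Lambda\,\bar a(\tau)\quad\text{and}\quad b\le C\Lambda\,\bar b(\tau),\tag{2.8}
$$
where
$$
\bar a(t):=\min\{1,\max\{p^{-1/2},t^k/u\}\},\qquad \bar b(t):=\min\{1,\max\{p^{-1/2},t^{k-1}/u\}\}.
$$
Setting $\Phi(t):=V_{\bar a(t),\bar b(t)}(t)$, we conclude that
$$
K=V_{a,b}(\tau)\le(C\Lambda)^n\Phi(\tau).\tag{2.9}
$$

We next bound $\Phi$. Let $w_j:=u^{1/(k-j)}$ for $j\le\min\{2,k-1\}$, so that $w_2<w_1<w_0<1$. The function $\bar b$ reaches one at $w_1$, and $\bar a$ reaches one at $w_0$. Hence $\log\Phi$ is convex in $\log t$ on each of $[w_2,w_1]$, $[w_1,w_0]$, and $[w_0,1]$. The endpoint values are $\Phi(1)=1$ and
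$$
\Phi(w_0)=w_0^{-n},\qquad \Phi(w_1)=w_1^{-d}\max\{1,p^{-1/2}/w_1\}^m,\qquad \Phi(w_2)=\max\{1,p^{-1/2}/w_2\}^n .
$$
After division by $K$, these are, respectively, $Q(k,n,0)$, $\max\{Q(k-1,d,0),Q(k-1,n,m)\}$, and $\max\{1/K,Q(k-2,n,n)\}$.

Take $j=1$ for part (a) and $j=2$ for part (b). By (2.6) and the hypothesis on $p$, one has $\Phi\le KN^{-\eta}$ on $[w_j,1]$. Since $\bar a$ and $\bar b$ are nondecreasing, one also has $\Phi(t)\le(w_j/t)^n\Phi(w_j)$ for $t\le w_j$. For large $N$, (2.9) therefore forces
$$
\tau/w_j\le C\Lambda N^{-\eta/n}.\tag{2.10}
$$

For (a), inequalities (2.8) and (2.10) give $b\le C\Lambda\max\{p^{-1/2},(\tau/w_1)^{k-1}\}\to0$. Thus (P1) holds.

For (b), note that $\tau^{k-1}/u=\tau(\tau/w_2)^{k-2}\le C\Lambda N^{-\eta/n}\,b$. For large $N$, (2.8) then implies $b\le C\Lambda p^{-1/2}$. So every sampled stationary point in $\mathcal C_R$ is within $\varrho:=\Lambda^2p^{-1/2}\to0$ of $X^*$.

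Each ball $\mathbb B(x^*,\varrho)$ lies in $\mathcal A_{b',b'}$ for a dyadic $b'\in[p^{-1/2},C\varrho]$. The corresponding scale $\tau':=\tau_{b',b'}=b'K^{-1/n}$ satisfies $\tau'\le p^{-1/2}$ for large $N$, and
$$
\tau'/w_2\le C\Lambda^2(\Phi(w_2)/K)^{1/n}\le C\Lambda^2N^{-\eta/n}.
$$
On these balls, (2.7) now gives $\|D^2e\|\to0$ and $\|e\|+\|De\|\le2\Lambda p^{-1/2}=2\varrho/\Lambda$. Lemma 2.1(b) yields (P2). ∎

## 3 Necessary Sample Sizes

Fix $x^*\in X^*$ and a smooth function $\chi$ that equals one on $\mathbb B(0,1/2)$ and is supported in the open unit ball. Write $\chi_{z,w}(x):=\chi((x-z)/w)$. We begin with the case considered in [2, 3].

**Theorem 3.1.** *Let $k=2$. There exists $\epsilon_0>0$ such that, for every $N$, some admissible decomposition with $c_i=c$ for all $i$ has the following property. Every nonempty sample with $|\mathcal S|\le\epsilon_0N$ has a continuum of degenerate stationary points in $\mathbb B(x^*,r)$, and so violates (P2) and (P3).*

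*Proof.* Take $\epsilon_0\le1/2$ and list the nonempty sets $\mathcal T\subseteq[N]$ with $|\mathcal T|\le\epsilon_0N$. Since $d\ge1$, one can choose feasible points $z_{\mathcal T}$ whose distances $\varrho_{\mathcal T}\in(0,r/2]$ from $x^*$ shrink by a factor of at least four along the list. With $y^*:=y(x^*)$, let
$$
\psi_{\mathcal T}:=-\chi_{z_{\mathcal T},\varrho_{\mathcal T}/4}\cdot\big(L(\cdot,y^*)-L(x^*,y^*)\big).
$$
These functions have disjoint supports. Since $\nabla_xL(x^*,y^*)=0$, their derivatives up to order two are bounded by $C$.

Set $f_i:=f+\sum_{\mathcal T}\omega_{i,\mathcal T}\psi_{\mathcal T}$, where $\omega_{i,\mathcal T}:=1$ if $i\in\mathcal T$ and $\omega_{i,\mathcal T}:=-|\mathcal T|/(N-|\mathcal T|)$ otherwise. For each $\mathcal T$, these weights have mean zero and mean square $|\mathcal T|/(N-|\mathcal T|)\le2\epsilon_0$. The decomposition is therefore admissible for small $\epsilon_0$.

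Near $z_{\mathcal S}$, one has $f_{\mathcal S}=f+\psi_{\mathcal S}$, so $L_{\mathcal S}(\cdot,y^*)$ is constant there. Every feasible point near $z_{\mathcal S}$ is thus stationary with zero reduced Hessian. ∎

The analysis in [3] also assumes a Lipschitz constant for the Hessians of the sampled Fletcher functions. For smooth $h$, that constant is finite but very large in this example. It does not enter the sample size in [3, Lemma 3.2], so the linear order in that lemma cannot be improved as stated.

The construction above uses arbitrarily narrow bumps, which bounds on higher derivatives rule out. Our remaining examples instead use the fact that a random sample often contains exactly one of about $N/p$ exceptional terms.

**Lemma 3.1.** *Let $p\le\sqrt N$, let $N$ be sufficiently large, and let $K_0:=\lfloor N/(2p)\rfloor$. Suppose that $C^k$ functions $\Psi_1,\dots,\Psi_{K_0}$ satisfy*
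$$
2u^2\sum_{i\in[K_0]}\|D^l\Psi_i(x)\|^2\le\gamma\quad\text{for all } x \text{ and } 0\le l\le k.\tag{3.1}
$$
*Then, for some admissible decomposition, a uniformly random sample of size $p$ has $h_{\mathcal S}\in\{h+\Psi_i:i\in[K_0]\}$ with probability at least $1/6$.*

*Proof.* Let $h_i:=h+p\Psi_i$ and $h_{K_0+i}:=h-p\Psi_i$ for $i\in[K_0]$, and let all other terms equal $h$. Admissibility is exactly (3.1). The probability that $\mathcal S\cap[2K_0]$ is a single element of $[K_0]$ equals
$$
\frac{pK_0}{N}\prod_{l=0}^{p-2}\Big(1-\frac{2K_0-1}{N-1-l}\Big)\ge\Big(\frac12-\frac pN\Big)\Big(1-\frac1p\Big)^{p-1}\ge\frac16 .
$$
Here the product and the last power are read as one when $p=1$. ∎

For $z\in\mathcal C_R$ and $j\in\{0,1,2\}$, let $T_{z,j}$ be the Taylor polynomial of degree $j-1$ of $L(\cdot,y(z))$ at $z$, with $T_{z,0}:=0$. For $w\le1$, define
$$
\psi_{z,j,w}:=-\chi_{z,w}\cdot\big(L(\cdot,y(z))-T_{z,j}\big).
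$$
Taylor's theorem and the product rule give
$$
\|D^l\psi_{z,j,w}\|\le Cw^{j-l}\le Cw^{j-k}\quad\text{for }0\le l\le k.\tag{3.2}
$$

**Theorem 3.2.** *For sufficiently large $N$, one has $\pi_1(N)\ge N^{\theta_1}/C$. If $k\ge3$, then also $\pi_2(N)\ge N^{\theta_2}/C$ and $\pi_3(N)\ge P_{k-2}(N)/C$.*

*Proof.* Let $\bar x$ be a feasible point at distance more than $2r$ from $X^*$. Choose $r'\in(0,r/2]$ such that $\mathbb B(\bar x,r')\subseteq\mathcal C_R$ and $\|\nabla L(z,y(z))\|\le\alpha/2$ on $\mathbb B(x^*,r')$.

We give four constructions. Each specifies an order $j<k$, a set $Z$ of centers, and a perturbation $\Psi_z$ for $z\in Z$. In each, $s:=k-j$ and $w:=(Mu)^{1/s}$. The constant $M$ is large and the constant $\epsilon\in(0,r']$ is small.

1. Let $j=0$, $Z:=\mathbb B(\bar x,r')$, and $\Psi_z:=(\psi_{z,0,w},\,-\chi_{z,w}\,c(z))$.
2. Let $j=1$, $Z:=\{z\in\mathbb B(\bar x,r'):\|c(z)\|\le\epsilon p^{-1/2}\}$, and $\Psi_z:=(\psi_{z,1,w},\,-c(z))$.
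3. Let $j=2$, $Z:=\mathbb B(x^*,\epsilon p^{-1/2})$, and $\Psi_z:=(\psi_{z,2,w}-\lambda_z,\,-c(z))$. Here $\lambda_z(x)$ is $\nabla_xL(z,y(z))^T(x-z)$ times a fixed smooth, compactly supported cutoff that equals one near $\mathcal C_R$.
4. Let $j=2$, $Z:=\mathbb B(x^*,r')$, and $\Psi_z:=(\psi_{z,2,w},\,0)$.

First suppose that $h_{\mathcal S}=h+\Psi_z$. In cases 1–3, near $z$ one has $c_{\mathcal S}=c-c(z)$, and $L_{\mathcal S}(\cdot,y(z))$ is constant. All points near $z$ on the $d$-dimensional set $\{c=c(z)\}$ are therefore stationary for the sampled problem. Cases 1 and 2 thus violate (P1), and hence (P2), while case 3 violates (P2).

In case 4, the value and gradient of $\psi_{z,2,w}$ vanish at $z$, and its Hessian there is $-\nabla^2_{xx}L(z,y(z))$. Hence $y_{\mathcal S}(z)=y(z)$ and $\|\nabla L_{\mathcal S}(z,y_{\mathcal S}(z))\|\le\alpha/2$, while the sampled reduced Hessian at $z$ is zero. This violates (P3).

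Next we verify (3.1), given $K_0$ centers in $Z$ at pairwise distances greater than $2w$. Each $\Psi_z$ is the sum of two parts. The first is supported in $\mathbb B(z,w)$ and, by (3.2), has derivatives up to order $k$ bounded by $Cw^{-s}=C/(Mu)$. The second is present only in cases 2 and 3 and has such derivatives bounded by $C\epsilon p^{-1/2}$. The first parts have disjoint supports, and $u^2K_0\le p/2$. So the left side of (3.1) is at most $C(M^{-2}+\epsilon^2)$. Fix $M$ and $\epsilon$ so that this is at most $\gamma$.

It remains to count centers. A volume comparison shows that $Z$ contains at least $w^{-\nu}p^{-\mu/2}/C$ points at pairwise distances greater than $2w$, where:

- $(\nu,\mu)=(n,0)$ in cases 1 and 4;
- $(\nu,\mu)=(n,m)$ in case 2, and also $(\nu,\mu)=(d,0)$ by using only the feasible points of $Z$;
- $(\nu,\mu)=(n,n)$ in case 3.

This count is at least $KQ(s,\nu,\mu)/C$. If $\nu>2s$, then by (2.6) it exceeds $K_0$ whenever $p\le N^{\vartheta(s,\nu,\mu)}/C$ for a suitable $C$. For such $p$, one also has $w\le1$ when $N$ is large. Lemma 3.1 then gives a failure probability of at least $1/6>1/10$. This proves every stated bound with a positive exponent, and the bounds of constant order are trivial.

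Only $\pi_3$ for $n=2s$, where $s=k-2$, remains. Let $p\le\log N$ and $I:=\lceil n^{-1}\log_2K_0\rceil$, so $I\ge(\log N)/C$. Take $K_0$ centers in $\mathbb B(x^*,r')$ from a cubic grid of spacing $2^{-I}/C$, and set
$$
\Psi_z:=\Big(\frac1I\sum_{i=1}^I\psi_{z,2,2^{-i}},\ 0\Big).
$$
This has the same value, gradient, and Hessian at $z$ as the perturbation in case 4, so it again violates (P3). By (3.2), for $l\le k$,
$$
\|D^l\Psi_z(x)\|\le CI^{-1}\max\{\|x-z\|,2^{-I}\}^{-n/2},
$$
and $\Psi_z$ vanishes outside $\mathbb B(z,1)$. For $0\le i\le I$, a ball of radius $2^{-i}$ contains at most $C2^{(I-i)n}$ centers. Summing over dyadic shells around $x$ gives
$$
\sum_z\|D^l\Psi_z(x)\|^2\le CI^{-2}(I+1)2^{In}\le CK_0/I .
$$
The left side of (3.1) is thus at most $Cp/I$. It is at most $\gamma$ when $p\le(\log N)/C$, and Lemma 3.1 applies. ∎

Theorems 2.1, 3.1, and 3.2, together with the trivial bound $\pi_i(N)\le N$, prove our main result.

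**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. For every $\gamma>0$, as $N\to\infty$:*

*(a) $\pi_1(N)=N^{\theta_1+o(1)}$;*

*(b) if $k=2$, then $\pi_2(N)=\Theta(N)$ and $\pi_3(N)=\Theta(N)$;*

*(c) if $k\ge3$, then $\pi_2(N)=N^{\theta_2+o(1)}$ and $\pi_3(N)=\Theta(P_{k-2}(N))$.*

We make two observations about this theorem. First, the three thresholds can all differ. For $k=3$ and $m=1$, their exponents are as follows.

| $n$ | (P1) | (P2) | (P3) |
|---|---|---|---|
| 3 | 0 | 1/7 | 1/4 |
| 5 | 1/8 | 3/13 | 3/8 |
| 10 | 5/14 | 5/14 | 4/9 |

Second, the thresholds are not determined by the dimension $d$ of the feasible set. For a curve in $\mathbb R^3$ with $k=2$, one has $\vartheta(1,d,0)=0$ but $\theta_1=1/6$. The extra cost comes from sampling the constraints. As in case 2 above, one exceptional term can shift the feasible set by order $p^{-1/2}$, onto a bump that the same term places in the objective.

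## 4 Application: Progressive Sampling

We now consider the nested samples used in [2, 3]. Draw a uniformly random ordering of $[N]$, and let $\mathcal S_\ell$ consist of its first $p_\ell:=\min\{2^{\ell-1}p_1,N\}$ elements, stopping when $p_\ell=N$. Fletcher's augmented Lagrangian for a sample is
$$
F_{\mathcal S,\rho}:=f_{\mathcal S}+c_{\mathcal S}^Ty_{\mathcal S}+\rho\|c_{\mathcal S}\|^2,
$$
and $F_\rho$ denotes the full-sample function.

**Theorem 4.1.** *(a) If $k\ge3$, then with probability at least $1-C\Delta_{k-2}(p_1)$, every $\mathcal S_\ell$ satisfies (P1)–(P3).*

*(b) Let $k\ge4$, and let $x^*\in X^*$ have a positive definite reduced Hessian. There exist $\rho,t>0$, $\kappa\in(0,1)$, and a ball $\mathcal B$ centered at $x^*$, all independent of $N$ and of the decomposition, such that the following holds with probability at least $1-C\Delta_{k-3}(p_1)$. For every $\ell$, the map $x\mapsto x-t\nabla F_{\mathcal S_\ell,\rho}(x)$ sends $\mathcal B$ into itself and is $\kappa$-Lipschitz there. Its fixed point is the strict local minimizer of the sampled problem that corresponds to $x^*$.*

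*Proof.* The function $\sqrt p\,\Delta_s(p)$ is nonincreasing, so $\sum_\ell\Delta_s(p_\ell)\le C\Delta_s(p_1)$. Part (a) follows from Theorem 2.1(c) and a union bound.

For (b), one has $\nabla^2F_\rho(x^*)\succ0$ for large $\rho$; see [5, Proposition 2.5]. Choose $\mathcal B=\mathbb B(x^*,\varrho)$ with $\varrho\le r$, on which the eigenvalues of $\nabla^2F_\rho$ lie in some interval $[\sigma,\bar\sigma]$ with $\sigma>0$.

Apply Lemma 2.3 with $s=k-3$ and a union bound. With the stated probability, the derivatives up to order three of every $h_{\mathcal S_\ell}-h$ are below any prescribed small constant on $\mathcal C_R$. For a small enough constant, the eigenvalues of each $\nabla^2F_{\mathcal S_\ell,\rho}$ on $\mathcal B$ lie in $[\sigma/2,2\bar\sigma]$, and $\|\nabla F_{\mathcal S_\ell,\rho}(x^*)\|\le\sigma\varrho/2$. The first claim follows with $t:=1/(2\bar\sigma)$ and $\kappa:=1-t\sigma/2$.

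By Lemma 2.1(b), the ball contains a strict local minimizer of the sampled problem. That point is stationary for $F_{\mathcal S_\ell,\rho}$, so it is the fixed point. ∎

In both parts, an initial sample of size $o(\sqrt N)$ makes the failure probability tend to zero. In the setting of part (b), once an iterate enters $\mathcal B$, all later solves converge linearly with a common step size and rate. This is the local behavior established in [3] for initial samples of size $\Theta(N)$.

Progressive sampling does not require the samples to be random. Theorem 3.1 shows that choosing them carefully does not change the order of the threshold when $k=2$. For $k\ge3$ it can, and our last theorem says by how much.

**Theorem 4.2.** *Let $s:=k-2\ge1$ and $n>2s$, fix $\eta>0$, and let $N$ be sufficiently large.*

*(a) For each $p\le N^{1/2-s/n}/C$, there is an admissible decomposition for which every sample of size $p$ violates (P3).*

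*(b) For each $p\ge N^{1/2-s/n+\eta}$ and each admissible decomposition, some sample of size $p$ satisfies (P1)–(P3).*

*Proof.* For (a), choose $N$ centers $z_i\in\mathbb B(x^*,r')$ at pairwise distances greater than $2w$, where $w:=N^{-1/n}/C$. Let $\psi_i:=\psi_{z_i,2,w}$, $c_i:=c$, and
$$
f_i:=f+\frac{pN}{N-p}\Big(\psi_i-\frac1N\sum_{l\in[N]}\psi_l\Big).
$$
By (3.2) and disjointness of the supports, the left side of (2.2) is at most $Cp^2N^{2s/n-1}$. This is at most $\gamma$ in the stated range. If $|\mathcal S|=p$ and $i\in\mathcal S$, then $f_{\mathcal S}=f+\psi_i$ near $z_i$. So (P3) fails as in case 4 of Theorem 3.2.

For (b), Theorem 2.1(c) allows us to assume $p<\sqrt N$. Choose $q>n/s$ with $1/q\ge s/n-\eta/2$; constants may now depend on $\eta$. Define
$$
G_i:=\sum_{j\le k}\|D^j(h_i-h)\|\quad\text{and}\quad E_i:=\sup_{\mathcal C_R}\sum_{j\le2}\|D^j(h_i-h)\| .
$$
Since $s>n/q$, inequality (2.5) and Hölder's inequality give $E_i\le C\|G_i\|_q$. By (2.2), one has $N^{-1}\sum_iG_i(x)^q\le CN^{q/2-1}$ for all $x$. Hence $N^{-1}\sum_iE_i^q\le CN^{q/2-1}$.

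For fixed $\epsilon\in(0,1/2)$, Markov's inequality now gives a set $\mathcal I$ of at least $(1-\epsilon)N$ indices on which $E_i\le C\epsilon^{-1/q}N^{1/2-1/q}$. By the Cauchy–Schwarz inequality,
$$
\|D^j(h_{\mathcal I}-h)\|\le2\sqrt{\epsilon\gamma}\quad\text{for } j\le2 .
$$
Fix $\epsilon$ so that this is at most $\bar\delta/3$.

Draw $\mathcal S$ uniformly from the $p$-element subsets of $\mathcal I$. Bernstein's inequality applies to this sampling scheme by [6, Theorem 4]. Applied entrywise, it gives, for each $x\in\mathcal C_R$ and $j\le2$,
$$
\mathbb P\big[\|D^j(h_{\mathcal S}-h_{\mathcal I})(x)\|>\bar\delta/3\big]\le C\exp\big(-p/(CN^{1/2-1/q})\big)\le C\exp(-N^{\eta/2}/C).
$$
Take a union bound over a $(1/N)$-net of $\mathcal C_R$ with at most $CN^n$ points. Since $k\ge3$, (2.2) shows that $D^je$ is $\sqrt{\gamma N}$-Lipschitz for $j\le2$. For large $N$, some sample therefore has $\|D^je\|\le\bar\delta$ on all of $\mathcal C_R$ for $j\le2$, and Lemma 2.1(c) completes the proof. ∎

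The exponent $\frac12-\frac sn$ is strictly smaller than the exponent $\frac{n-2s}{2n-2s}$ for uniform sampling. The proof shows that the gain comes from discarding a small fixed fraction of the roughest terms before sampling. Identifying those terms requires global information about each of them, so part (b) is a statement about existence.

## 5 Conclusion

We have determined how large a sample must be for an equality-constrained problem to keep its strong Morse property under pointwise variance bounds. With two derivatives, the linear sample size used in the analysis of progressive sampling is unavoidable. With three or more, $o(\sqrt N)$ random terms suffice, and the exact order is given by (1.1). We have also found the exact exponents for locating and for matching stationary points, and for the best choice of sample. Our constants depend on the dimension, and the thresholds when $n$ grows with $N$ are not determined here.
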